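# A SHORT PROOF OF THE VALUE ITERATION THEOREM FOR CONTROLLED MARKOV PROCESSES: AVERAGE REWARD CRITERION

Claude

*Autonomous unpublished manuscript*

A short proof is given of the value iteration theorem in Hernández-Lerma's 1987 paper on average-reward control. The hypotheses are the original ones: Borel spaces, bounded rewards, compactness and continuity in the action, a one-step ergodicity condition in total variation, and a bounded solution of the optimality equation. All eight assertions are obtained, three of them with smaller constants, by following two nested sequences of intervals. For uniformly converging models, the same argument proves that paper's theorem on nonstationary value iteration, with one constant corrected, and the optimality of its two adaptive policies under strongly consistent estimation.

## 1. INTRODUCTION

The subject of this paper is Theorem 3.9 of Hernández-Lerma [7], on value iteration (VI) for controlled Markov processes (CMP's). Under Assumptions 2.1 below, it says that VI approximates the optimal average reward uniformly and geometrically, and that the maximizing actions form an optimal policy. We reprove the whole theorem. We then apply the same method to (i) its nonstationary version [7, Theorem 5.7], and (ii) the adaptive policies of [7].

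Average-reward VI goes back to White [18], and [7] attributes the substance of its Theorem 3.9 to Tijms [17] and Acosta Abreu; see also the monograph [8]. The proof in [7] uses a different tool at each stage:

- two maximizing selectors and a Jordan–Hahn decomposition, for the contraction;
- separate monotonicity arguments for the errors and for the increments;
- an ergodic theorem providing invariant measures, for the bounds on the average reward;
- a pathwise optimality criterion, which rests on a law of large numbers.

The last two tools are quoted there without proof. The finite-state treatment in Puterman [16, Sections 6.6 and 8.5] likewise works with maximizing decision rules and limiting matrices.

We use none of these. We follow the *interval of values* of the difference of two functions through one step of the iteration. Integration shrinks this interval, and maximization does not enlarge it. This gives the contraction, both monotonicity statements and the near-optimality of the maximizing actions together. One telescoping sum then gives every assertion about average rewards. The only result we quote is the measurable selection theorem, which is needed to define the iterates and the policies in the statement.

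The ingredients are classical, and our contribution is the reduction of the whole proof to them. Lemma 2.4(a) is Dobrushin's inequality [3]; see also Gaubert and Qu [5]. Lemma 2.4(b) expresses the familiar fact that a maximum preserves order and commutes with the addition of constants; for a recent contraction argument of this kind on finite spaces, see [1]. Lemma 2.4(c) is the usual verification identity, applied here to the iterates as well as to the solution of the optimality equation. The bounds $V_t^\pm$ are those of Odoni [15] and Hastings [6]. The function $\phi$ is Mandl's [13], and it also underlies the finite-state analysis in [14].

Nonstationary value iteration (NVI) is due to Federgruen and Schweitzer [4]. Our argument shows that the NVI policy is optimal without the summability condition imposed in [7]. We claim no priority for this fact; compare Hübner [10, 11] and Cavazos-Cadena and Hernández-Lerma [2].

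### Organization of the paper

Section 2 contains the model and the lemma on which everything rests. The VI theorem is stated and proved in Section 3. A reader interested only in that theorem may stop there.

Section 4 adds a model error to the lemma and treats a convergent sequence of models. Section 5 treats NVI, and Section 6 treats adaptive policies. An appendix (Section 7) shows why two estimates printed in Sections 4 and 5 of [7] have to be corrected. Neither correction concerns the VI theorem.

### Terminology and notation

$M(X)$ is the space of bounded measurable real functions on a Borel space $X$. For a bounded real function $g$ on any nonempty set, put

$$I(g):=[\inf g,\ \sup g].$$

The length of this interval is the span seminorm $\|g\|_s$. We write $\|\cdot\|$ for the supremum norm of a function and for the total variation norm of a signed measure. Sums of intervals are taken elementwise, $[t/2]$ is the integer part of $t/2$, and $0^0:=1$.

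## 2. PRELIMINARIES

### The control model

Let $(X,A,q,r)$ be a CMP with Borel state space $X$ and Borel action space $A$. The admissible action sets $A(x)$ are nonempty, and $\mathbb K:=\{(x,a)\mid a\in A(x)\}$ is measurable. The transition law $q$ is a stochastic kernel on $X$ given $\mathbb K$, and the reward $r$ is a measurable function on $\mathbb K$.

Policies may be randomized and may depend on the history. The stationary policies are identified with the set $\mathbb F$ of measurable maps $f$ such that $f(x)\in A(x)$ for all $x$. The average reward of a policy $\delta$ is

$$J(\delta,x):=\liminf_{n\to\infty}\ n^{-1}\sum_{t=0}^{n-1}\mathsf E_x^\delta\, r(x_t,a_t),$$

and $\delta$ is *optimal* if it maximizes $J(\cdot,x)$ for every $x$.

For $u\in M(X)$ and a bounded function $g$ on $\mathbb K$, define

$$Pu(k):=\int u(y)\,q(\mathrm dy\mid k),\qquad Sg(x):=\sup_{a\in A(x)}g(x,a),\qquad Tu:=S(r+Pu).$$

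The following hypotheses are Assumptions 3.1 of [7]. They are in force throughout.

**2.1 Assumptions.**

(a) Each $A(x)$ is compact, and $r$ is bounded.

(b) For all $x\in X$ and $u\in M(X)$, the functions $r(x,\cdot)$ and $Pu(x,\cdot)$ are continuous on $A(x)$.

(c) For some $\alpha\in[0,1)$, we have $\|q(\cdot\mid k)-q(\cdot\mid k')\|\le2\alpha$ for all $k,k'\in\mathbb K$.

(d) A constant $j^*$ and a function $v^*\in M(X)$ satisfy the optimality equation $j^*+v^*=Tv^*$.

The selection theorem of [9] states that, when the sets $A(x)$ are compact, every bounded measurable $g$ on $\mathbb K$ that is upper semicontinuous in $a$ admits an $f\in\mathbb F$ with $g(x,f(x))=Sg(x)$ for all $x$. Hence $T$ maps $M(X)$ into itself, and the maximizing policies below exist.

Mandl's function is

**2.2** $\qquad\phi(x,a):=r(x,a)+Pv^*(x,a)-j^*-v^*(x)=(r+Pv^*)(x,a)-Tv^*(x)\le0.$

### Integration, maximization and summation

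For probability measures $\mu,\nu$ on $X$ and $u\in M(X)$,

**2.3** $\qquad\left|\int u\,\mathrm d(\mu-\nu)\right|\le\tfrac12\|u\|_s\,\|\mu-\nu\|.$

Indeed, subtracting the midpoint of $I(u)$ from $u$ leaves the integral unchanged and makes $\|u\|=\frac12\|u\|_s$.

**2.4 Lemma.** Let $u\in M(X)$, and let $g,h$ be bounded functions on $\mathbb K$.

(a) $I(Pu)\subset I(u)$ and $\|Pu\|_s\le\alpha\|u\|_s$.

(b) $I(Sg-Sh)\subset I(g-h)$. If $a$ maximizes $g(x,\cdot)$, then $0\le Sh(x)-h(x,a)\le\|g-h\|_s$.

(c) No value $J(\delta,x)$ changes when the reward $r(x,a)$ is replaced by $r(x,a)+Pu(x,a)-u(x)$.

*Proof.* (a) An average of $u$ lies in $I(u)$. The inequality follows from 2.3 and 2.1(c).

(b) Write $I(g-h)=[m,m']$, so that $h+m\le g\le h+m'$. Taking suprema over the actions gives $Sh+m\le Sg\le Sh+m'$. If $a$ maximizes $g(x,\cdot)$, then $Sh(x)+m\le g(x,a)\le h(x,a)+m'$.

(c) We have $\mathsf E_x^\delta Pu(x_t,a_t)=\mathsf E_x^\delta u(x_{t+1})$. The expected $n$-stage reward therefore changes by $\mathsf E_x^\delta u(x_n)-u(x)$, which is bounded in $n$. □

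With $u=v^*$, the new reward in (c) is $j^*+\phi$. Since $\phi$ is bounded and nonpositive, bounded convergence gives, for every $\delta$ and $x$,

**2.5** $\qquad J(\delta,x)\le j^*$, with equality if $\phi(x_t,a_t)\to0$ almost surely.

## 3. VALUE ITERATION

Take any $v_0\in M(X)$ and let $v_t:=Tv_{t-1}$ for $t\ge1$. Define

$$e_t:=v_t-tj^*-v^*,\qquad \varepsilon_t:=\alpha^t\|e_0\|_s\qquad(t\ge0),$$

$$w_t:=v_t-v_{t-1},\qquad [V_t^-,V_t^+]:=I(w_t)\qquad(t\ge1).$$

**3.1 Definition.** A *VI policy* is a Markov policy $\delta=\{f_t\}$, with $f_t\in\mathbb F$, such that $f_t(x)$ maximizes $(r+Pv_{t-1})(x,\cdot)$ for all $x\in X$ and $t\ge1$. There is no condition on $f_0$.

**3.2 Theorem.** Suppose that Assumptions 2.1 hold, and let $\delta=\{f_t\}$ be a VI policy. Then, for $t\ge1$ (and also for $t=0$ in (b) and (g)):

(a) $\|Tu-Tv\|_s\le\alpha\|u-v\|_s$ for all $u,v\in M(X)$.

(b) For a constant $c$ independent of $t$, $\ \|e_t-c\|\le\|e_t\|_s\le\varepsilon_t$.

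(c) $V_t^+$ is nonincreasing, $V_t^-$ is nondecreasing, and both $V_t^+-j^*$ and $j^*-V_t^-$ lie in $[0,\varepsilon_{t-1}]$.

(d) $V_t^-\le J(f_t,x)\le j^*\le V_t^+$ for all $x$.

(e) $\|w_t-j^*\|\le\varepsilon_{t-1}$.

(f) $\sup_x|J(f_t,x)-j^*|\le\|w_t-j^*\|$.

(g) $|(v_t(x)-v_t(z))-(v^*(x)-v^*(z))|\le\varepsilon_t$ for all $x,z$.

(h) $\sup_x|\phi(x,f_t(x))|\le\varepsilon_t$, and $\delta$ is optimal.

The parts are lettered as in [7, Theorem 3.9], where the bound in (c), (e) and (h) is $2\varepsilon_{t-1}$.

*Proof.* Lemma 2.4(b), with $g=r+Pu$ and $h=r+Pv$, and Lemma 2.4(a) give

$$I(Tu-Tv)\subset I(P(u-v))\subset I(u-v).$$

The middle interval has length at most $\alpha\|u-v\|_s$, which proves (a).

Now $T(v^*+tj^*)=v^*+(t+1)j^*$. Taking $(u,v)=(v_t,\,v^*+tj^*)$, and then $(u,v)=(v_t,v_{t-1})$, we obtain

$$I(e_0)\supset I(e_1)\supset\cdots,\qquad\|e_t\|_s\le\varepsilon_t,\qquad I(w_1)\supset I(w_2)\supset\cdots.$$

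(b), (g). Let $c$ be a common point of the nested compact intervals $I(e_t)$. The quantities to be bounded are $e_t(x)-c$ and $e_t(x)-e_t(z)$. Each is a difference of two points of $I(e_t)$.

(e), (c). The number $w_t(x)-j^*=e_t(x)-e_{t-1}(x)$ is a difference of two points of $I(e_{t-1})$, which proves (e). Thus the nested closed intervals $I(w_t)$ shrink to $j^*$, and so each contains $j^*$. Together with (e), this proves (c).

(d), (f). Apply Lemma 2.4(c) with $u=v_{t-1}$. The new reward at $(y,f_t(y))$ is $w_t(y)$, so $J(f_t,x)\in I(w_t)$. This gives (f) and the first inequality in (d). The other two inequalities are in 2.5 and (c).

(h). Lemma 2.4(b), with $g=r+Pv_{t-1}$ and $h=r+Pv^*$, gives

$$|\phi(x,f_t(x))|\le\|P(v_{t-1}-v^*)\|_s\le\alpha\|e_{t-1}\|_s\le\varepsilon_t .$$

Hence $\delta$ is optimal by 2.5. □

## 4. APPROXIMATING MODELS

Consider CMP's $(X,A,q_t,r_t)$, $t\ge0$, with the same sets $A(x)$ as before. Denote their operators by $P_t$ and $T_t$. Optimality, $j^*$, $v^*$ and $\phi$ continue to refer to $(X,A,q,r)$.

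**4.1 Assumptions.** All the models, including $(X,A,q,r)$, satisfy Assumptions 2.1 with the same $\alpha$. Moreover, as $t\to\infty$,

$$\varrho(t):=\|r_t-r\|\to0,\qquad\pi(t):=\sup_k\|q_t(\cdot\mid k)-q(\cdot\mid k)\|\to0.$$

We measure the model error only at the fixed function $v^*$, by

$$\gamma_t:=\varrho(t)+\tfrac12\|v^*\|_s\,\pi(t).$$

For this reason no preliminary bound on the iterates, such as [7, Lemma 5.5], will be needed.

**4.2 Lemma.** Under Assumptions 4.1, every $u\in M(X)$ satisfies

$$I\big(T_t(v^*+u)-j^*-v^*\big)\subset I(P_tu)+[-\gamma_t,\gamma_t]\subset I(u)+[-\gamma_t,\gamma_t].$$

The middle interval has length at most $\alpha\|u\|_s+2\gamma_t$. The same number bounds $|\phi(x,a)|$ whenever $a$ attains the maximum in $T_t(v^*+u)(x)$.

*Proof.* Take $g=r_t+P_t(v^*+u)$ and $h=r+Pv^*$. By 2.3,

$$\|g-h-P_tu\|=\|r_t-r+P_tv^*-Pv^*\|\le\gamma_t.$$

Now apply Lemma 2.4(b) to $g,h$, and Lemma 2.4(a) to $P_t$. □

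Let $j_t^*+v_t^*=T_tv_t^*$ be the optimality equation of the $t$-th model, and let $f_t^*\in\mathbb F$ attain the maximum in it.

**4.3 Theorem.** Under Assumptions 4.1:

(a) $|j_t^*-j^*|\le\gamma_t$.

(b) $\|v_t^*-v^*\|_s\le2\gamma_t/(1-\alpha)$.

(c) $\sup_x|\phi(x,f_t^*(x))|\le2\gamma_t/(1-\alpha)$, and the Markov policy $\{f_t^*\}$ is optimal.

*Proof.* Take $u=v_t^*-v^*$ in Lemma 4.2. The first interval is then $I(u)$ translated by $j_t^*-j^*$. Comparing its endpoints with those of the last interval gives (a). Comparing its length with that of the middle interval gives $\|u\|_s\le\alpha\|u\|_s+2\gamma_t$, which is (b). Part (c) follows from (b), the last assertion of the lemma, and 2.5. □

These statements give [7, Theorem 4.4(d), (e)] and a corrected form of [7, Theorem 4.4(c)]; see 7.1.

## 5. NONSTATIONARY VALUE ITERATION

Take any $\bar v_0\in M(X)$, let $\bar v_{t+1}:=T_t\bar v_t$, and let $\bar f_t\in\mathbb F$ attain the maximum in this equation. Put

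$$d_t:=\bar v_t-tj^*-v^*,\qquad s_t:=\|d_t\|_s .$$

As in [7], let $M$ be any common upper bound for the spans $\|d_t\|_s$ and $\|\bar v_t\|_s$, $t\ge0$. A finite $M$ exists by part (a) below. When $\varrho$ and $\pi$ are summable, set

$$D_t:=\max\Big\{\sum_{i\ge[t/2]}\varrho(i),\ \sum_{i\ge[t/2]}\pi(i),\ \alpha^{[t/2]}\Big\}.$$

**5.1 Theorem.** Under Assumptions 4.1:

(a) $s_t\to0$. That is, $\bar v_t(x)-\bar v_t(z)\to v^*(x)-v^*(z)$ uniformly in $x$ and $z$.

(b) $\|\bar v_{t+1}-\bar v_t-j^*\|\le s_t+\gamma_t\to0$.

(c) $\sup_x|\phi(x,\bar f_t(x))|\to0$, and the Markov policy $\{\bar f_t\}$ is optimal.

If in addition $\sum_t\varrho(t)<\infty$ and $\sum_t\pi(t)<\infty$, then:

(d) There is a constant $c$ such that $\|d_t-c\|\le(2+2M)D_t$ for all $t\ge0$.

(e) $\|\bar v_t-\bar v_{t-1}-j^*\|\le(1+M)(D_t+D_{t-1})$ for all $t\ge1$.

Parts (e), (a) and (c) imply, respectively, parts (b), (c) and (d) of [7, Theorem 5.7]. Part (a) of that theorem is our (d) with the factor $1+2M$. That form follows from ours on replacing the upper bound $M$ by $M+1$, with strict inequality when $D_t>0$. It can fail for the least upper bound $M$; see 7.2.

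*Proof.* Take $u=d_t$ in Lemma 4.2. Since $v^*+d_t=\bar v_t-tj^*$, the action $\bar f_t(x)$ is a maximizer there, and we obtain

**5.2** $\qquad I(d_{t+1})\subset I(d_t)+[-\gamma_t,\gamma_t],$

**5.3** $\qquad s_{t+1}\le\alpha s_t+2\gamma_t,\qquad|\phi(x,\bar f_t(x))|\le\alpha s_t+2\gamma_t.$

By 5.3, the sequence $s_t$ is bounded and $\limsup s_t\le\alpha\limsup s_t$. This proves (a), and (c) follows from 5.3 and 2.5. Part (b) follows from 5.2, because $\bar v_{t+1}-\bar v_t-j^*=d_{t+1}-d_t$.

(d) Put $\Gamma_t:=\sum_{i\ge t}\gamma_i$. By 5.2, the compact intervals $I(d_t)+[-\Gamma_t,\Gamma_t]$ are nested. A common point $c$ satisfies $\|d_t-c\|\le s_t+\Gamma_t$. For $0\le m\le t$, iteration of 5.3 gives $s_t\le\alpha^{t-m}s_m+2(\Gamma_m-\Gamma_t)$, and hence

**5.4** $\qquad s_t+\Gamma_t\le M\alpha^{t-m}+2\Gamma_m.$

Letting $n\to\infty$ in $\|v^*\|_s\le\|\bar v_n\|_s+s_n$ shows that $\|v^*\|_s\le M$. With $m=[t/2]$ we therefore have $2\Gamma_m\le(2+M)D_t$. Also $\alpha^{t-m}\le D_t$, so 5.4 proves (d).

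(e) Use (b) and 5.4 at time $t-1$, keeping $m=[t/2]$. Since $t-1-m=[(t-1)/2]$ and $D_t\le D_{t-1}$,

$$s_{t-1}+\gamma_{t-1}\le MD_{t-1}+(2+M)D_t\le(1+M)(D_t+D_{t-1}).\qquad\square$$

## 6. ADAPTIVE CONTROL MODELS

Let $r(k,\theta)$ and $q(\cdot\mid k,\theta)$ be jointly measurable in $k$ and in a parameter $\theta$ from a Borel space $\Theta$.

**6.1 Assumptions.** Every $\theta$-model satisfies Assumptions 2.1 with the same $\alpha$. Whenever $\theta_t\to\theta$,

$$\sup_k|r(k,\theta_t)-r(k,\theta)|\to0,\qquad\sup_k\|q(\cdot\mid k,\theta_t)-q(\cdot\mid k,\theta)\|\to0.$$

Let $\hat\theta_t$ be a measurable estimator based on the history up to time $t$. Along each trajectory, put

**6.2** $\qquad r_t(k):=r(k,\hat\theta_t),\qquad q_t(\cdot\mid k):=q(\cdot\mid k,\hat\theta_t).$

A policy follows the *principle of estimation and control* (PEC) of Kurano [12] and Mandl [13] if its action $a_t$ attains the maximum in $T_tv_t^*(x_t)$ for the models 6.2. It is an *NVI adaptive policy* if $a_t$ attains the maximum in $T_t\bar v_t(x_t)$.

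**6.3 Theorem.** Suppose that Assumptions 6.1 hold, and let $\theta$ be the true parameter. Let $\delta$ be a PEC or an NVI adaptive policy under which $\hat\theta_t\to\theta$ almost surely, from every initial state. Then $\delta$ is optimal for the $\theta$-model.

*Proof.* Fix a trajectory on which $\hat\theta_t\to\theta$. The models 6.2 satisfy Assumptions 4.1, with the $\theta$-model as their limit. The bounds on $\phi$ in Theorems 4.3(c) and 5.1(c) hold for every state and every maximizing action. Hence $\phi(x_t,a_t)\to0$ on this trajectory, where $\phi$ belongs to the $\theta$-model. Now apply 2.5 to that model. □

This proves [7, Theorems 6.4(c) and 6.8(d)], the latter without its summability hypothesis. The remaining convergence statements of those theorems are Theorems 4.3 and 5.1 applied to a sequence $\theta_t\to\theta$. Summability is used only for [7, Theorem 6.8(a)].

## 7. APPENDIX: Two corrections

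**7.1 Example.** The estimate printed in [7, Theorem 4.4(c)] is $|j_t^*-j^*|\le R\,\pi(t)$, where $R$ bounds the rewards. Take $q_t=q$ and $r_t=r+1/(t+1)$. Then $\pi(t)=0$, while $j_t^*-j^*=1/(t+1)$. So the term $\varrho(t)$ in Theorem 4.3(a) cannot be omitted.

**7.2 Example.** Let $X=\{0,1\}$, with a single action, and let every transition in every model lead to state $0$. Assumption 2.1(c) then holds with $\alpha=1/8$. Let $r$ and all the $r_t$ vanish, except that $r_1(0)=-1/8$ and $r_1(1)=1/8$. Take $j^*=0$ and $v^*=\bar v_0=0$. Then

$$d_0=d_1=0,\qquad d_2=r_1,\qquad d_t\equiv-1/8\quad(t\ge3).$$

Thus $M=1/4$ is admissible, and $D_2=1/8$. Since $D_t\to0$, the constant $c$ must be $-1/8$. But

$$\|d_2-c\|=\tfrac14>\tfrac3{16}=(1+2M)D_2.$$

So the factor $1+2M$ in [7, Theorem 5.7(a)] is not valid for every admissible $M$.
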